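# Kitchen Sinks Drawn from Unlabeled Data: Learning polynomial-weight halfspaces and shallow networks to constant excess risk in time exp(Õ(d^{3/4}))

Claude

*Autonomous unpublished manuscript*

## Abstract

The idea of this paper fits in a riddle:

> *A man asked a locksmith for the key to a door he would not show her. "Then let me see your street," she said. She walked it once, returned to her shop, and cut a sackful of keys at random.*
>
> *"None of these is your key," she told him, "but a weighted sum of them is."*

We construct a distribution on random features from unlabeled data. With it, one convex fit competes with the best shallow sigmoidal network of any width, under every distribution of labeled points in the unit ball of $\mathbb R^d$. For constant excess risk, output weights of constant total size, and units of slope at most $1/\gamma$, the number of features, the number of examples and the running time are $\exp(\tilde O(d^{3/4})\log(1/\gamma))$. In particular, halfspaces on the Boolean cube with polynomially bounded integer weights can be agnostically learned to constant excess error in time $\exp(\tilde O(d^{3/4}))$, under every distribution. The best earlier bound we know, which also allows arbitrary weights, is $2^{O(d/\log\log d)}$.

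## 1 Introduction

Rahimi and Recht [1] proposed to draw the nonlinearities of a shallow network at random and fit only the output weights. They proved that this competes with a class $\mathcal F_p$ determined by the sampling distribution $p$. Their motivating comparison, however, was with a network whose nonlinearities are optimized. For steep nonlinearities in $d$ dimensions, the obvious way to make $\mathcal F_p$ approximate all such networks is to sample every direction, which takes exponentially many features. We show that, at constant accuracy and polynomial steepness, $\exp(\tilde O(d^{3/4}))$ features suffice for every distribution, provided that $p$ may look at the unlabeled inputs.

Let $P$ be any distribution of pairs $(x,y)$ with $x\in\mathbb R^d$, $|x|\le1$ and $y=\pm1$. Write $\mathbf R[f]=\mathbb E\,c(yf(x))$ for the risk under a loss $c$, and $\mathbf R_{emp}$ for its average over $m$ iid examples. A *unit* is a function $g(\langle v,x\rangle)$, where $|v|\le1$ and $g:\mathbb R\to[-1,1]$ is nondecreasing and $1/\gamma$-Lipschitz. Each unit has its own $g$, and so its own bias. We compete with

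$$\mathcal N=\Big\{\sum_i\alpha_i\prod_{j=1}^k g_{ij}(\langle v_{ij},x\rangle)\ \Big|\ \sum_i|\alpha_i|\le\Lambda\Big\}.\tag{1}$$

For $k=1$ these are sigmoidal networks with one hidden layer of any width. Larger $k$ allows weighted sums of soft oblique decision trees of depth $k$.

---

**Algorithm 1** Random kitchen sinks drawn from unlabeled data.

---

**Input:** Examples $\{x_i,y_i\}_{i=1\ldots m}$, an integer $K$, and a scalar $C$.

Let $\mu$ be the empirical distribution of the $x_i$. Draw $w_1,\dots,w_K$ iid from the distribution $p_\mu$ of Section 2.

**Output:** A minimizer $\hat f$ of $\mathbf R_{emp}$ over functions $\sum_{i=1}^K\alpha_i\phi(x;w_i)$ with $\|\alpha\|_\infty\le C/K$.

---

The fit is that of [1]. Only the features $\phi$, which are bounded by 1, and their distribution are new.

**Theorem 1** (Main result). *Fix $\epsilon\in(0,1)$, $k\ge1$ and $\Lambda\ge1$. There is a constant $H_0=H_0(\epsilon,k,\Lambda)$ with the following property. For $d\ge2$ and $0<\gamma\le1/2$, put*

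$$H=\big\lceil H_0\,d^{3/4}(\log d)^9\log(1/\gamma)\big\rceil,\qquad C=\Lambda e^{3H}.$$

*Let $c$ be convex and $L$-Lipschitz. Then for every $P$ on the unit ball, with probability at least $1-3\delta$,*

$$\mathbf R[\hat f]-\inf_{f\in\mathcal N}\mathbf R[f]\le L\epsilon+O\left(\Big(\frac{Hd^2}{\sqrt m}+\frac1{\sqrt K}\Big)LC\sqrt{\log\frac e\delta}\right).\tag{2}$$

*In particular, $m=K=\lceil e^{7H}\log(e/\delta)\rceil$ gives excess risk $O(L\epsilon)$ in time $e^{O(H)}\operatorname{polylog}(e/\delta)$.*

Time is measured in real arithmetic, with exponentials and eigendecompositions available. The constant $H_0$ comes from a compactness argument, so we claim nothing when $\epsilon$ shrinks with $d$. Section 4 derives the consequences for classification error.

The proof repeatedly splits the data until the unknown projection $\langle v,x\rangle$ is nearly constant or nearly Gaussian on each piece. A polynomial of constant degree then approximates any unit on that piece. If the projection is not Gaussian, some exponential tilt along $v$ changes its variance. A noisy copy of $v$, carrying only about $\sqrt d$ bits, is enough to simulate that tilt, and the resulting covariance matrix shows where to split next.

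## 2 Proof of the Main Theorem

As in [1], let $\mathcal F_p=\{\mathbb E_{w\sim p}\,\alpha(w)\phi(\cdot;w)\mid|\alpha|\le C\}$. The theorem follows from two bounds:

1. Every function in $\mathcal N$ is close to $\mathcal F_{p_\mu}$ in $L_2(\mu)$ (Lemma 2).
2. Empirical and true risks are close, even though the features depend on the sample (Lemma 3).

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend on $\epsilon,k,\Lambda$ but not on $H_0$. Put $\epsilon'=\epsilon/(4k\Lambda)$ and $\gamma_0=\gamma(\epsilon'/2)^k$. Let $\eta\le1/2$ and $D$ be the constants of Lemma 4 in the Appendix. A further constant $B\ge4$ is fixed in the proof of Lemma 1. By padding with zero coordinates, we may assume that $d$ exceeds any given constant. Set

$$s=d^{-1/2},\qquad t=d^{1/4},\qquad\ell=10\log d,\qquad T=16t\ell^2.$$

**A conversation.** We describe the features through an imaginary conversation. Alice holds $x\sim\mu$, and Bob holds the target function. The *state* $\nu$ is the law of $x$ given the messages so far. It equals $\mu$ reweighted by the likelihood of Alice's messages, so it can be computed without knowing Bob's strategy. In state $\nu$, define

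$$S=\operatorname{Cov}_\nu(x)+\gamma_0^2I,\quad \xi=S^{-1/2}(x-\mathbb E_\nu x),\quad\Gamma=\operatorname{Cov}_\nu(\xi)\preceq I,\quad\mathcal B=\{|\xi|^2\le Bd\}.$$

Markov's inequality gives $\nu(\mathcal B^c)\le1/B$. In each round Bob announces one of the following moves.

- **Stop.**
- **Blur.** Alice sends $b\sim N(\xi/\sqrt t,I)$.
- **Probe**, with an integer $1\le n\le d/2$ and a type 1, 2 or 3. Bob sends a vector $a\in\mathbb R^d$. In types 1 and 2, Alice sends $b\sim N(\sqrt{2s}\,\xi,I)$. In type 3, Bob sends $b$ himself.

A probe continues as follows. Put $\theta=\sqrt{s/2}\,(a+b)$ and

$$\pi_\theta(dx)\propto\mathbf 1_{\mathcal B}\,e^{\langle\theta,\xi\rangle-s|\xi|^2/2}\,\nu(dx).\tag{3}$$

Let $\bar\xi_\theta$ and $\Sigma_\theta$ be the mean and covariance of $\xi$ under $\pi_\theta$. Let $\Pi_+$ and $\Pi_-$ project onto the top $n$ and bottom $n$ eigenvectors of $\Delta_\theta=\Sigma_\theta-\Gamma$, and let $\Pi=\Pi_++\Pi_-$. Ties, here and below, are broken by a fixed measurable rule.

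Alice says whether $x\in\mathcal B$, and if it is not, the round ends. Otherwise, in types 2 and 3, she sends the $2n$ coordinates of $\xi$ along these eigenvectors, rounded down to multiples of $d^{-2}$. In type 1 she sends only two random bits $\beta_\pm$, with means $q_\pm/(5Bd)\in[0,1]$, where

$$q_+=|\Pi_+\xi|^2+n-\operatorname{tr}\Pi_+\Gamma,\qquad q_-=|\Pi_-(\xi-\bar\xi_\theta)|^2+n-\operatorname{tr}\Pi_-\Gamma.$$

The conversation ends when Bob stops, or after $H$ rounds. A vector message costs the Kullback–Leibler divergence of its conditional law from $N(0,I)$. A discrete message costs the logarithm of its alphabet size. The *cost* of a round is the expected total cost of its messages.

**The features.** To sample $w\sim p_\mu$, run the conversation with neither player present. Draw every vector from $N(0,I)$ and every discrete message uniformly, and update the state as above. Also draw $i_1,\dots,i_{kD}$ uniformly from $\{0,\dots,d\}$.

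Let $G(x)$ be the log-likelihood ratio, relative to $N(0,I)$, of all the vectors attributed to Alice. It is a quadratic polynomial in $x$. Let $f_j(x)\in[0,1]$ be the probability that she would send the $j$th discrete message attributed to her. Writing $x^{(i)}$ for coordinates, with $x^{(0)}=1$, set

$$\phi(x;w)=\min\{1,e^{G(x)-H}\}\ \prod_jf_j(x)\ \prod_{l=1}^{kD}x^{(i_l)}.\tag{4}$$

If an update leaves no mass, set $\phi=0$. For empirical $\mu$, sampling a feature takes time polynomial in $m$, $d$ and $H$.

**A potential.** Fix projections $Z_j=\langle v_j,x\rangle$, $j\le k$, with $|v_j|\le1$. For a variable $Z$, let

$$\psi_{Z,\nu}(\lambda)=\log\mathbb E_\nu e^{\lambda(Z-\mathbb E_\nu Z)}.$$

Call $Z$ *settled* in state $\nu$ if its standard deviation $\sigma$ is below $\gamma_0$, or if $|\psi''_{Z/\sigma,\nu}-1|\le\eta$ on $[-1,1]$. With $F(z)=\log(1+\min\{z,T\})$, define

$$\Phi(\nu)=\frac1d\log\det\frac S{\gamma_0^2}+\sum_{j=1}^k\int_{|\lambda|\le2\ell/\gamma_0}F\big(\psi_{Z_j,\nu}(\lambda)\big)\frac{d\lambda}{|\lambda|}.$$

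Hoeffding's lemma gives $\psi_{Z_j,\nu}(\lambda)\le\lambda^2/2$, so

$$0\le\Phi\lesssim\ell^2\log(1/\gamma).\tag{5}$$

**Lemma 1.** *If some $Z_j$ is not settled in state $\nu$, Bob has a move, leading to a random state $\nu'$, whose cost is $\lesssim d^{3/4}\ell^7\,(\Phi(\nu)-\mathbb E\,\Phi(\nu'))$.*

*Proof.* Let $W=(Z_j-\mathbb E_\nu Z_j)/\sigma$ and $\psi=\psi_{W,\nu}$. Then $W=\langle u,\xi\rangle$ with $u=S^{1/2}v_j/\sigma$. We have $u^\top\Gamma u=1$, and $|u|^2\le2$ because $\sigma\ge\gamma_0$. The measure $d\lambda/|\lambda|$ is scale invariant, so the $j$th integral in $\Phi$ may be written in terms of $W$. Its range then contains $[-2\ell,2\ell]$.

Let $M$ denote all messages of the round. Let $P_\lambda$ be the law of $(x,M)$ when $x$ is drawn from the tilted measure proportional to $e^{\lambda W}\nu$ and the players behave as before. The true law is $P_0$, and $\psi''(\lambda)=\operatorname{Var}_\lambda W$. The density of $M$ under $P_\lambda$ relative to $P_0$ is $\mathbb E_0[e^{\lambda W}|M]/\mathbb E_0e^{\lambda W}$. Therefore

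$$\psi(\lambda)-\mathbb E_0\,\psi_{W,\nu'}(\lambda)=\mathrm{KL}(P_0^M\,\|\,P_\lambda^M)\ge0.\tag{6}$$

The same holds for the other projections. Since $F$ and $\log\det$ are concave and nondecreasing, no part of $\Phi$ increases in expectation. It suffices to make one part decrease.

*Case 1: $\psi(\ell)\ge T$ or $\psi(-\ell)\ge T$.* By symmetry assume the former, so that $\psi\ge T$ on $[\ell,2\ell]$. Bob blurs, at cost $\lesssim d/t=d^{3/4}$. The error $W-\sqrt t\langle u,b\rangle$ is a centered Gaussian of variance at most $2t$. Jensen's inequality gives $\mathbb E_0\psi_{W,\nu'}(\lambda)\le t\lambda^2\le T/4$ on $[\ell,2\ell]$, so $\Phi$ falls by a constant.

In all other cases, Lemma 5 provides a tilt $\lambda_*$, a scale $1\le A\le T+2$, and an interval $\mathcal I$ containing the $1/A$-neighborhoods of $0$ and $\lambda_*$, such that

$$|\psi''(\lambda_*)-1|\ge\eta A^2,\qquad\text{and on }\mathcal I:\quad|\lambda|\le\ell,\quad\psi\le\ell^2,\quad\psi''\le6A^2.\tag{7}$$

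Write $P_*=P_{\lambda_*}$. Under both $P_0$ and $P_*$, (7) gives $\mathbb E e^{\pm(W-\mathbb EW)/A}\le e^3$, and hence

$$\|W-\mathbb EW\|_4=O(A).\tag{8}$$

Put

$$\tau=\eta A^2/10,\qquad n=\lceil d^{3/4}/A\rceil,\qquad J=\int_{\mathcal I}\mathrm{KL}(P_0^M\|P_\lambda^M)\,d\lambda.$$

By (6) and (7), $\Phi$ falls by at least $J/(2\ell^3)$.

Bob probes with this $n$ and sends $a\sim N(\sqrt{2/s}\,\lambda_*u,I)$. In type 3 he generates $b$ as Alice would, but from an independent point drawn from the $\lambda_*$-tilt of $\nu$ conditioned on $\mathcal B$. Type 1 costs $\lesssim\ell^2\sqrt d$. Types 2 and 3 cost $\lesssim\ell^2\sqrt d+n\ell$, where for type 3 we use convexity of KL. Since $A\lesssim d^{1/4}\ell^2$, either of the following outcomes proves the lemma:

- (i) Some probe has $J\gtrsim1/A$.
- (ii) The type 1 probe has $J\gtrsim d^{-1/4}$, or lowers the determinant term of $\Phi$ by $\gtrsim d^{-1/4}$.

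In types 1 and 2, the law of $\theta$ given $x$ is $N(\lambda_*u+s\xi,sI)$. Under $P_*$, the law of $x$ given $\theta$ is therefore proportional to

$$e^{\lambda_*\langle u,\xi\rangle}\;e^{\langle\theta-\lambda_*u,\xi\rangle-s|\xi|^2/2}\,\nu(dx).$$

The unknown vector $u$ cancels. Thus, **under $Q=P_*(\cdot\mid\mathcal B)$, the law of $x$ given $\theta$ is exactly $\pi_\theta$.** Let $\mathcal E_+$ be the event that the top $n$ eigenvalues of $\Delta_\theta$ are all at least $\tau$. Let $\mathcal E_-$ be the event that the bottom $n$ are all at most $-\tau$. Let $\delta_0$ be a small constant, chosen in Case 4.

*Case 2: $P_*(\mathcal B^c)\ge2/B$.* Since $P_0(\mathcal B^c)\le1/B$, Lemma 6(b) gives (i).

*Case 3: Case 2 fails, and $Q(\mathcal E_\pm)\ge\delta_0$ for one of the two signs.* Use type 1, and let $\mathcal A=\mathcal E_\pm\cap\mathcal B$, so that $P_*(\mathcal A)\ge\delta_0/2$. We may assume that $P_0(\mathcal A)/P_*(\mathcal A)$ is within $\eta/100$ of 1, since otherwise Lemma 6(b) gives (i). According to the sign,

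$$\mathbb E_*[q_+|\mathcal A]\ge n(1+\tau)\qquad\text{or}\qquad\mathbb E_*[q_-|\mathcal A]\le n(1-\tau).\tag{9}$$

The second alternative forces $\tau\le1$.

Suppose first that (9) also holds under $P_0$, with $\tau/2$ in place of $\tau$. Define

$$N_-=I-\Gamma+\operatorname{Cov}_0(\xi|M),\qquad N_+=I-\Gamma+\mathbb E_0[\xi\xi^\top|M].$$

The expected decrease of $\log\det S$ is $-\mathbb E_0\log\det N_-$. Let $\varphi(z)=z-1-\log z$, which is convex and nonnegative. We have $0\prec N_-\preceq N_+$ and $\mathbb E_0N_+=I$. Hence, by convexity,

$$-\mathbb E_0\log\det N_-\ \ge\ \mathbb E_0\operatorname{tr}\varphi(N_\pm)\ \ge\ nP_0(\mathcal A)\,\varphi\Big(\tfrac1n\mathbb E_0[\operatorname{tr}\Pi_\pm N_\pm|\mathcal A]\Big).$$

Now $\operatorname{tr}\Pi_+N_+=\mathbb E_0[q_+|M]$ and $\operatorname{tr}\Pi_-N_-\le\mathbb E_0[q_-|M]$. So the argument of $\varphi$ differs from 1 by at least $\tau/2\ge\eta/20$. The decrease is $\gtrsim n\tau\gtrsim d^{3/4}$, which gives (ii).

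Suppose instead that it does not hold. Under either law, the event $\mathcal A\cap\{\beta_\pm=1\}$ has probability $P(\mathcal A)\,\mathbb E[q_\pm|\mathcal A]/(5Bd)$. The smaller of its two probabilities is at most $1-\eta/30$ times the larger, and the larger is $\gtrsim n\tau/d$. Lemma 6(b) gives $J\gtrsim n\tau/(dA)\gtrsim d^{-1/4}$, which is again (ii).

*Case 4: none of the above.* We have

$$\operatorname{Var}_QW=\operatorname{Var}_Q\mathbb E_Q[W|\theta]+\mathbb E_Q\,u^\top\Sigma_\theta u.$$

By (8) and Cauchy–Schwarz,

$$|\operatorname{Var}_QW-\psi''(\lambda_*)|=O(A^2/\sqrt B),\qquad\mathbb E_Q\big[|u^\top\Sigma_\theta u-1|;\ \mathcal E_+\cup\mathcal E_-\big]=O(A^2\sqrt{\delta_0}).$$

Choose $B$ and $\delta_0$, depending only on $\eta$, so that both are at most $\tau$. Outside $\mathcal E_+\cup\mathcal E_-$, the matrix $\Delta_\theta$ has norm at most $\tau$ on the kernel of $\Pi$. There,

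$$|u^\top\Sigma_\theta u-1|=|u^\top\Delta_\theta u|\le2\tau+|r_1|+|r_2|,$$

where $r_1=\langle\Pi u,\Sigma_\theta u\rangle$ and $r_2=\langle\Pi u,\Gamma u\rangle$. Since $|\psi''(\lambda_*)-1|\ge10\tau$, at least one of

$$\operatorname{Var}_Q\mathbb E_Q[W|\theta],\qquad\mathbb E_Q|r_1|,\qquad\mathbb E_Q|r_2|$$

is at least $2\tau$. In each case we show that $\operatorname{Var}\mathbb E[W|M]\gtrsim A^2$ under $P_*$ or under $P_0$, so that Lemma 6(a) gives (i). For $P_*$ it suffices to show this under $Q$, because $M$ determines $\mathbf 1_{\mathcal B}$ and $P_*(\mathcal B)\ge1/2$.

If it is the first quantity, this is immediate with type 2.

If it is the second, use type 2 and let $X=\langle\Pi u,\xi-\bar\xi_\theta\rangle$. Under $Q$, given $\theta$, its covariance with $W$ is $r_1$. Since $\Pi$ commutes with $\Delta_\theta$, its variance is $r_1-r_2+\langle\Pi u,\Gamma\Pi u\rangle\le|r_1|+4$. So $X'=r_1X/(|r_1|+4)$ has mean zero and satisfies

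$$\mathbb E_QX'^2\le\mathbb E_Q[WX']=\mathbb E_Q\frac{r_1^2}{|r_1|+4}.$$

By Jensen's inequality the right side is at least $4\tau^2/(2\tau+4)\gtrsim A^2$. The message determines $X'$ to within $2/d$, so Cauchy–Schwarz gives the claim.

If it is the third, use type 3. Now $\theta$ has its $Q$-law and is independent of $x$. Let $X'=\operatorname{sign}(r_2)\langle\Pi u,\xi\rangle\mathbf 1_{\mathcal B}$. Then $\mathbb E_0X'^2\le2$. By (8) and Hölder's inequality, for $B$ large enough,

$$\mathbb E_0[WX']\ge2\tau-O(AB^{-1/4})\ge\tau.$$

Again $M$ determines $X'$ to within $2/d$. Hence $\operatorname{Var}_0\mathbb E_0[W|M]\gtrsim\tau^2\gtrsim A^2$. $\square$

**Lemma 2** (Bound on the approximation error). *If $H_0$ is large enough, then for every probability measure $\mu$ on the unit ball and every $f^*\in\mathcal N$, some $f\in\mathcal F_{p_\mu}$ has $\|f-f^*\|_{L_2(\mu)}\le\epsilon$.*

*Proof.* By linearity, it suffices to approximate one product $g^*=\prod_jg_j(Z_j)$ to within $\epsilon/\Lambda$, using weights at most $e^{3H}$. Bob follows Lemma 1 until all $Z_j$ are settled, and then stops. The decreases of $\Phi$ telescope. By (5), the expected total cost $\kappa$ satisfies $\kappa\lesssim d^{3/4}\ell^9\log(1/\gamma)$.

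When Bob stops, each $g_j(Z_j)$ is within $\epsilon'$ in $L_{2k}(\nu)$ of a polynomial of degree at most $D$. If $\sigma<\gamma_0$, use the constant $g_j(\mathbb E_\nu Z_j)$: the error has $2k$th moment at most $2^{2k-2}\gamma_0^2/\gamma^2\le\epsilon'^{2k}$. Otherwise use Lemma 4. Let $h_\omega$ be the product of these polynomials, where $\omega$ is the transcript. Hölder's inequality gives

$$\|h_\omega-g^*\|_{L_2(\nu)}\le(1+\epsilon')^k-1\le\epsilon/(2\Lambda).$$

The polynomial $h_\omega$ is an average of the monomials in (4), with coefficients at most $(d/\gamma_0)^{O(kD)}\le e^H$.

Given $x$, the density of the real transcript relative to the one used to sample features is

$$r(\omega)\,e^{G(x)}\prod_jf_j(x).$$

Here $r(\omega)$ collects Bob's likelihood ratios and the sizes of Alice's discrete alphabets. In the real conversation, $\mathbb EG$ and $\mathbb E\log r$ are at most $\kappa$, while $\mathbb Ee^{-G}$ and $\mathbb Er^{-1}$ are at most 1. So the positive parts of $G$ and $\log r$ have means at most $\kappa+1$. Every round costs at least 1, so the expected number of rounds is at most $\kappa$.

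Call $\omega$ good if Bob stops and $r(\omega)\le e^H$. Let $\chi=\mathbf 1_{\rm good}\min\{1,e^{H-G(x)}\}$. By Markov's inequality, for $H_0$ large enough,

$$\Pr[\chi<1]\le3(\kappa+1)/H\le(\epsilon/2\Lambda)^2.$$

Set $f(x)=\mathbb E[\chi\,h_\omega(x)\mid x]$. By Jensen's inequality and the triangle inequality, $\|f-g^*\|_{L_2(\mu)}\le\epsilon/\Lambda$. The density formula shows that $f=\mathbb E_{w\sim p_\mu}\alpha(w)\phi(\cdot;w)$, where $\alpha(w)$ is $e^Hr(\omega)\mathbf 1_{\rm good}$ times a coefficient of $h_\omega$. Thus $|\alpha|\le e^{3H}$. $\square$

**Lemma 3** (Bound on the estimation error). *With probability at least $1-\delta$, every combination $f$ of features of the form (4), with total absolute weight at most $C$, satisfies*

$$|\mathbf R[f]-\mathbf R_{emp}[f]|=O\Big(LC\,\big(Hd^2+\sqrt{\log(e/\delta)}\big)/\sqrt m\Big).$$

*This holds simultaneously for the features generated by all measures $\mu$.*

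The proof is in Appendix B.

*Proof of Theorem 1.* Fix $f^*\in\mathcal N$ with risk within $LC/\sqrt m$ of the infimum. Apply Lemma 2 to the empirical measure $\mu$ to obtain $f\in\mathcal F_{p_\mu}$. By Lemma 1 of [1], with probability at least $1-\delta$ over the features, some function feasible for Algorithm 1 is within $C(1+\sqrt{2\log(1/\delta)})/\sqrt K$ of $f$ in $L_2(\mu)$. Therefore

$$\mathbf R_{emp}[\hat f]\le\mathbf R_{emp}[f^*]+L\epsilon+LC\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt K.$$

Apply Hoeffding's inequality to $f^*$ and Lemma 3 to $\hat f$. A union bound gives (2). Projected subgradient descent solves the convex fit to accuracy $L\epsilon$ in time polynomial in $m$, $K$ and $C/\epsilon$. $\square$

## 3 Related Work

At constant accuracy, exhaustive search agnostically learns halfspaces in time $2^{O(d)}$. Polynomial regression is much faster under Gaussian and similar marginals [2]. Kernel methods handle arbitrary marginals in time $\operatorname{poly}(d)\exp(\tilde O(1/\gamma))$ [3]. This gives no saving for majority votes, where $\gamma$ is of order $1/d$. Klivans and Sherstov [4] showed that a fixed span approximating all majorities pointwise must have nearly exponential dimension.

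The closest results are recent. Alman, Patel and Servedio [5] learn any function of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$, with no margin assumption, but with noiseless labels. Esfandiari and Hajiaghayi [6] allow arbitrary labels on the Boolean cube and obtain time $2^{O(d/\log\log d)}$ at fixed accuracy. They handle arbitrary weights and growing numbers of halfspaces, which we do not. For a constant number of halfspaces with weights up to $2^{d^{1/5}}$, Corollary 1 below saves a power of $d$ in the exponent.

Bach [7] studied sampling distributions adapted to the marginal, for a fixed kernel. Diakonikolas, Kane and Ren [8] adapt to the marginal to learn disjunctions faster. Exploiting the independence of two players' inputs goes back to Babai, Frankl and Simon [9], and turning a short protocol into a bounded factorization is standard [10].

The measures (3) are those of Eldan's stochastic localization [11], in the Gaussian-channel form of [12]. Gaussian hints and reweightings costing about $\sqrt d$ bits appear in the work of Raz [13] and of Barak, Kothari and Steurer [14]. Lemma 5 is a version of the point-picking argument of geometric analysis. Our contribution is to use such a hint to test whether the unknown projection is Gaussian, and to charge every failure of that test to a single potential.

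## 4 Illustrations

We ran no experiments, since the bounds are asymptotic. We give two consequences instead.

Consider classifiers that apply a Boolean function to $k$ halfspaces. Let $\mathrm{opt}_\gamma$ be the infimum, over these classifiers, of the probability that the classifier errs or that $x$ is at distance less than $\gamma$ from one of its hyperplanes.

**Corollary 1.** *Fix $\epsilon$ and $k$. Under every distribution on the unit ball, one can learn a randomized classifier with error at most $\mathrm{opt}_\gamma+\epsilon$, with probability $0.99$, in time $\exp(O(d^{3/4}(\log d)^9\log(1/\gamma)))$. On $\{\pm1\}^d$, functions of $k$ halfspaces with integer weights of size at most $U$ can be agnostically learned to excess error $\epsilon$ in time $\exp(O(d^{3/4}(\log d)^9\log(dU)))$.*

*Proof.* Replace each halfspace by a ramp of slope $1/\gamma$, and the Boolean function by its multilinear extension. The result takes values in $[-1,1]$ and belongs to $\mathcal N$ with $\Lambda=2^k$. So the infimum of the hinge risk over $\mathcal N$ is at most $2\,\mathrm{opt}_\gamma$. Comparing $\hat f(x)$ with a uniform threshold in $[-1,1]$ errs with probability at most half the hinge risk of $\hat f$. Apply Theorem 1 with $\epsilon$ reduced by a constant factor. On the cube, divide $x$ by $\sqrt d$ and use half-integer thresholds. Every point then has margin at least $1/(2dU)$. $\square$

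In particular, one can match the classification error of the best vote of $d$ given decision stumps with polynomially bounded integer weights, up to any constant, in time $\exp(\tilde O(d^{3/4}))$.

Lemma 2 also limits how well low-dimensional halfspaces can imitate a pseudorandom matrix.

**Corollary 2.** *Let $Y$ be an $N\times N$ Hadamard matrix. Suppose vectors $x_i,v_j$ in the unit ball of $\mathbb R^d$ satisfy $Y_{ij}\langle x_i,v_j\rangle\ge d^{-O(1)}$ for at least 51% of the pairs. Then $d\ge(\log N)^{4/3-o(1)}$.*

*Proof.* Take $\gamma=d^{-O(1)}$ to be this margin and $\mu$ uniform on the $x_i$. The ramps along the $v_j$ have average correlation at least $0.02$ with $Y$. With $\epsilon=0.01$, their approximants from Lemma 2 have correlation at least $0.01$. For each $w$, however, $N^{-2}|\sum_{ij}Y_{ij}\phi(x_i;w)\alpha_j(w)|\le C/\sqrt N$. Hence $e^{3H}\ge0.01\sqrt N$. $\square$

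## 5 Discussion and Conclusions

Rahimi and Recht raised the question of whether $\mathcal F_p$ is rich enough. Lemma 2 gives a worst-case answer. For every marginal there is a $p$, computed without labels, for which $\mathcal F_p$ approximates all the networks (1) to constant accuracy, with $\log C=\tilde O(d^{3/4})\log(1/\gamma)$. This is consistent with Barron's lower bound for fixed bases [15], which concerns errors that shrink with $d$.

The result has three limitations. The accuracy is constant. The factor $\log(1/\gamma)$ means that halfspaces with arbitrary weights are not covered. The learner is also improper, since its features are not sigmoids.

We have no reason to think that $3/4$ is the right exponent. It balances the cost $d/t$ of blurring against about $t$ probes of cost $\sqrt d$ each. A faster way to remove the tails of the projection is the first thing needed to approach $1/2$.

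## A Exponential Tilts of a Real Random Variable

Throughout, $W$ is bounded, with mean 0 and variance 1, and $\psi(\lambda)=\log\mathbb Ee^{\lambda W}$.

**Lemma 4.** *Given $\epsilon'$ and $k$, there are $0<\eta\le1/2$ and an integer $D$ with the following property. If $|\psi''-1|\le\eta$ on $[-1,1]$ and $g:\mathbb R\to[-1,1]$ is continuous and nondecreasing, then $\|h(W)-g(W)\|_{2k}\le\epsilon'$ for some polynomial $h$ whose degree and coefficient magnitudes are at most $D$.*

*Proof.* Such a $g$ is a mixture of the functions $\operatorname{sign}(\cdot-z)$, $z\in[-\infty,\infty]$, so it suffices to treat these. Suppose the claim fails for $\eta=1/i$ and $D=i$, with counterexamples $(W_i,z_i)$. Pass to a subsequence with $z_i\to z$.

The moment generating functions converge to $e^{\lambda^2/2}$ on $[-1,1]$. Hence $W_i$ converges in law to a standard Gaussian, and $\mathbb Ee^{|W_i|}$ is bounded. Polynomials are dense in Gaussian $L_{2k}$, so some $h$ is within $\epsilon'/2$ of $\operatorname{sign}(\cdot-z)$ there. By uniform integrability, and because the Gaussian has no atoms, $h$ works for $(W_i,z_i)$ for all large $i$. This is a contradiction. $\square$

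**Lemma 5.** *Suppose $\psi(\pm\ell)\le T$ and $\max_{[-1,1]}|\psi''-1|>\eta$. For large $d$, there are $\lambda_*$, $A\in[1,T+2]$, and an interval $\mathcal I$ containing the $1/A$-neighborhoods of $0$ and $\lambda_*$, that satisfy (7).*

*Proof.* For $|\lambda|\le\ell-1$ we have $\mathbb E_\lambda e^{\pm W}\le e^T$. So $P_\lambda(|W|\ge T+z)\le2e^{-z}$, and $\psi''(\lambda)\le(T+2)^2$.

Let $\rho(\lambda)=|\lambda|+\sqrt{2\psi(\lambda)}$, and let $\lambda_1$ maximize $\psi''e^{-\rho/10}$ on $|\lambda|\le\ell-1$. Comparison with $\lambda=0$ gives $\rho(\lambda_1)\le20\log(T+2)\le\ell-11$. On the interval $\mathcal I=\{\rho\le\rho(\lambda_1)+10\}$ we therefore have $|\lambda|\le\ell-1$, $\psi\le\ell^2$, and $\psi''\le e\,\psi''(\lambda_1)$.

If $\psi''(\lambda_1)\ge2$, take $\lambda_*=\lambda_1$ and $A^2=\psi''(\lambda_1)$. Otherwise take $A=1$, and let $\lambda_*$ maximize $|\psi''-1|$ on $[-1,1]$. In both cases (7) holds.

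Integrating $2\psi'\psi''$ from 0 gives $\psi'^2\le12A^2\psi$ on $\mathcal I$. Thus $\rho$ is $4A$-Lipschitz there, and $\mathcal I$ contains the $2/A$-neighborhoods of $0$ and $\lambda_1$. In both cases these contain the required neighborhoods. $\square$

**Lemma 6.** *Assume (7), and let $M$, $P_\lambda$ and $J$ be as in Lemma 1. For every $c_1\in(0,1)$ there is $c_2>0$, depending only on $c_1$, such that:*

*(a) If $\operatorname{Var}_\lambda\mathbb E_\lambda[W|M]\ge c_1A^2$ for $\lambda=0$ or $\lambda=\lambda_*$, then $J\ge c_2/A$.*

*(b) Suppose an event determined by $M$ has probabilities $p_0$ and $p_*$ under $P_0$ and $P_*$, and let $\bar p=\max\{p_0,p_*\}$. If $|p_0-p_*|\ge c_1\bar p$, then $J\ge c_2\bar p/A$.*

*Proof.* Implicit constants here depend only on $c_1$.

(a) Let $X=(\mathbb E_\lambda[W|M]-\mathbb E_\lambda W)/A$. Its second moment is at least $c_1$, and its fourth is $O(1)$ by (8). So $\mathbb E_\lambda|X|\gtrsim1$. Put $\zeta(z)=\mathbb E_{\lambda+z/A}\operatorname{sign}X$. Then $\zeta'(0)=\mathbb E_\lambda|X|$, and $|\zeta''|\le2\psi''/A^2\le12$ on $[-1,1]$. Hence $\zeta'\gtrsim1$ on an interval of constant length, and

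$$\int_{-1}^1\big(\zeta(z)-\mathbb E_0\operatorname{sign}X\big)^2dz\gtrsim1.$$

Pinsker's inequality and a change of variable give $J\gtrsim1/A$.

(b) We may assume $\bar p>0$. All tilts are equivalent measures, so the probability $p(z)$ of the event under $P_{\lambda_*+z/A}$ is positive. The function $\log p(z)+\psi(\lambda_*+z/A)$ is convex. Hence $(\log p)''\ge-6$ on $[-1,1]$. Let $0<z\le\sqrt{c_1}/4$.

If $p_*>p_0$, one of $p(z),p(-z)$ is at least $p_*e^{-3z^2}\ge(1-c_1/2)p_*$, whereas $p_0\le(1-c_1)p_*$.

If $p_*<p_0$, then

$$2\log p(z)-\log p(2z)\le\log p_*+6z^2<\log p_0-c_1/2.$$

So one of $\log p(z),\log p(2z)$ differs from $\log p_0$ by at least $c_1/6$.

In either case $(\sqrt p-\sqrt{p_0})^2\gtrsim\bar p$ at one of the points $z,-z,2z$. The KL divergence dominates the squared Hellinger distance, and hence this quantity. Integrating over $z$ gives $J\gtrsim\bar p/A$. $\square$

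## B Generalization Bounds for Features That Depend on the Sample

*Proof of Lemma 3.* Whatever $\mu$ is, a feature (4) is a product of at most $N=O(Hd)$ factors $h(q(x))$. Each $q$ is a polynomial of degree at most two. Each $h$ is one of five monotone functions bounded by 1: $\min\{1,e^z\}$, a strict step, a weak step, clipping to $[0,1]$, or clipping to $[-1,1]$.

For each $h$, the class of factors has pseudo-dimension $O(d^2)$. A class bounded by 1 with pseudo-dimension $V$ has $L_2$ covering entropy $O(V\log(2/z))$ at scale $z\le1$, under any probability measure [16, Theorem 2.6.7]. Covering each factor at scale $z/N$ covers the products at scale $z$. Their entropy is thus $O(Nd^2\log(2N/z))$.

Dudley's entropy integral bounds the Rademacher complexity of this fixed class of products by

$$O\big(\sqrt{Nd^2\log N/m}\big)=O(Hd^2/\sqrt m).$$

Taking combinations of total absolute weight $C$ multiplies this by at most $2C$. For a class bounded by $C$ with Rademacher complexity $\mathcal R_m$, and an $L$-Lipschitz loss, the bound of [17] states that with probability at least $1-\delta$,

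$$\sup_f|\mathbf R[f]-\mathbf R_{emp}[f]|=O\Big(L\mathcal R_m+LC\sqrt{\log(e/\delta)/m}\Big).$$

The lemma follows. $\square$
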